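\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{defi}[lemma]{Definition}
\numberwithin{equation}{section}
\newcommand{\rz}{\mathbb R}
\newcommand{\cz}{\mathbb C}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Sparsity with operator coefficients]{Sparsity with operator coefficients: failure of Kashin's theorem and of the optimal restricted isometry property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kashin's theorem and the restricted isometry property (RIP) at linear sparsity do not extend to vectors whose coordinates lie in a tracial von Neumann algebra. The failure occurs for every choice of subspace or measurement matrix, and for Gaussian matrices the loss is a power of the dimension. In particular, a Khintchine inequality for $d$ variables that is valid in all noncommutative $L_p$ spaces, for a fixed $1\le p<2$, requires a number of sample points superlinear in $d$. The proof realizes every sufficiently incoherent correlation matrix as the covariance of operators with small $L_1$ norm, by means of a positive trace built from planar diagrams. We do not decide whether the coordinates can be taken to be matrices.
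\end{abstract}

\maketitle

\section{Introduction}

Compressed sensing rests on the fact that a matrix with few rows can nearly preserve the length of every sparse vector. A normalized $m\times N$ Gaussian matrix has this \emph{restricted isometry property} (RIP) on $s$-sparse vectors once $m\gtrsim s\ln(eN/s)$ \cite{CT,BDDW}. Thus $s$ can be proportional to $m$ when $m$ is proportional to $N$. The geometric counterpart is the theorem of Kashin \cite{Ka}, and of Figiel, Lindenstrauss and Milman \cite{FLM}, that $\ell_1^N$ has uniformly Euclidean subspaces of dimension proportional to $N$.

The theory has been carried over to partial Fourier matrices \cite{RV} and to low-rank matrices \cite{Liu}. Junge and Lee \cite{JL} extended it to sparsity models defined by a Banach space norm, with vector-valued measurements. For Schatten classes they rely on an embedding of Pisier \cite{Pi}, a noncommutative substitute for Kashin's theorem in which the dimension is quadratic instead of linear. We show that over general noncommutative $L_p$ spaces a superlinear loss cannot be avoided, either in this embedding or in the RIP.

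\subsection{Sparsity with operator coefficients}

A \emph{tracial algebra} is a von Neumann algebra $M$ with a normal faithful tracial state $\tau$. For $x\in M^N$ put $\|x\|_p=(\sum_j\tau(|x_j|^p))^{1/p}$. A scalar matrix $A$ produces the vector-valued measurements $(Ax)_k=\sum_jA_{kj}x_j$.

\begin{defi}
A vector $x\in M^N$ is $s$-sparse if there are projections $p_j,q_j\in M$ with
\[
x_j=p_jx_jq_j,\qquad \sum_jp_j\le s,\qquad \sum_jq_j\le s .
\]
A matrix $A\in\cz^{m\times N}$ has the operator RIP of order $s\in\{1,\dots,N\}$ with constant $\delta<1$ if
$\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$
for every tracial algebra $M$ and every $s$-sparse $x\in M^N$.
\end{defi}

Restricted to commutative $M$, this is the usual RIP. The classical coherence bound survives for all $M$. Indeed,
\[
\sum_{j,k}|\tau(x_j^*x_k)|\le\sum_{j,k}\|x_jq_k\|_2\|p_jx_k\|_2\le s\|x\|_2^2 .
\]
Hence unit columns with pairwise inner products of modulus at most $\delta/s$ give the operator RIP, and $m\approx\delta^{-2}s^2\ln N$ rows suffice.

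\subsection{Khintchine inequalities on few points}

For $1\le p<2$ and $y\in M^d$ let
\[
\|y\|_{R_p+C_p}=\inf_{y=y'+y''}\Big\|\Big(\sum_jy_j'y_j'^*\Big)^{1/2}\Big\|_p+\Big\|\Big(\sum_jy_j''^*y_j''\Big)^{1/2}\Big\|_p .
\]
We consider matrices $u\in\cz^{N\times d}$ such that
\begin{equation}\label{kh}
\kappa^{-1}\|y\|_{R_p+C_p}\le\|uy\|_p\le\|y\|_{R_p+C_p}
\quad\text{for all $M$ and all $y\in M^d$.}
\end{equation}
The noncommutative Khintchine inequality \cite{LP} provides such a matrix, whose rows are the $2^d$ suitably normalized sign vectors. Pisier \cite{Pi} reduced the number of rows to $N\approx d^2$. He asked for the optimal $N$, and pointed to $N\approx d$ and to a noncommutative Kashin decomposition as natural possibilities.

Pisier phrased the question for operator spaces, which amounts to restricting \eqref{kh} to matrix algebras. We give a negative answer for the inequality as written in \eqref{kh}, that is, for all tracial algebras. The matrix version is not settled here, and Section~\ref{sec:schatten} explains how the two are related. To our knowledge no superlinear lower bound was known for either.

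\subsection{Traces from planar diagrams}

By Kashin's theorem, a random vector in a generic subspace of proportional codimension cannot have approximately sparse coordinates. Sum-of-squares lower bounds imitate such nonexistent random vectors by \emph{pseudo-moments}, which are positive only up to some degree. We show that a planar version of pseudo-moments is positive in every degree, so that it is the joint distribution of actual operators.

Several ingredients have precedents. Kunisky \cite{Ku} builds commutative pseudo-moments from an incoherent Gram matrix by summing over forests. The splitting of a diagram into left, middle and right parts comes from \cite{BHK}. Traces defined by planar diagrams appear in \cite{GJS}, and the superconvergence theorem of \cite{BV} shows that positivity is more stable in free than in classical probability. Our graphs are a variant of path-degenerate graphs \cite{NO}, our norm estimates are in the spirit of \cite{MS}, and the final induction follows the pattern of \cite{Do}. The new point is a class of diagrams that factors exactly and whose middle parts decay exponentially with their size.

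\subsection{Main results}

The first theorem applies to all constructions.

\begin{theorem}[Arbitrary matrices]\label{main}
\leavevmode
\begin{enumerate}
\item[i)] Fix $1\le p<2$ and $\kappa\ge1$. Let $N(d)$ be the least number of rows of a matrix satisfying \eqref{kh}. Then $N(d)/d\to\infty$ as $d\to\infty$.
\item[ii)] Fix $\delta<1$ and $\gamma>0$. If $m$ is large enough and $N\ge(1+\gamma)m$, then no $m\times N$ matrix has the operator RIP of order $s\ge\gamma m$ with constant $\delta$.
\end{enumerate}
\end{theorem}

In particular there is no Kashin decomposition valid over all noncommutative $L_1$ spaces. The proof uses a compactness argument and gives no rate. For the random matrices that are optimal in the scalar theory, the loss is polynomial.

\begin{theorem}[Gaussian matrices]\label{random}
The following hold with probability tending to one as $d\to\infty$, respectively $m\to\infty$.
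\begin{enumerate}
\item[i)] If a multiple of a real $N\times d$ Gaussian matrix satisfies \eqref{kh} with $p=1$, then $N\ge c\kappa^{-1}d^{1+1/800}$.
\item[ii)] If $N\ge2m$ and a multiple of a real $m\times N$ Gaussian matrix has the operator RIP of order $s$ with constant $\delta$, then $s\le C(1-\delta)^{-1}m^{1-1/3200}$.
\end{enumerate}
\end{theorem}

We have not optimized the exponents. Both theorems follow from the general construction in Theorem~\ref{real}.

\subsection{Notation}

The letters $c,C,C_0$ denote positive numerical constants. We write $|h|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\tr$ for the unnormalized matrix trace. Paths in a graph do not repeat vertices. A set of edges is identified with the subgraph it spans.

\subsection{Organization}

Section~\ref{sec:planar} constructs the trace. Section~\ref{sec:sub} uses it to find compressible vectors, first in random subspaces and then in arbitrary ones. Section~\ref{sec:rip} derives the main theorems and discusses Schatten classes.

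\section{Planar diagram method}\label{sec:planar}

\subsection{Sparse variables with prescribed covariance}

\begin{theorem}\label{real}
There is a constant $C_0$ with the following property. Let $\la,L\ge1$, and let $b_1,\dots,b_N$ be unit vectors in a finite-dimensional real Hilbert space $V$. Suppose that their Gram matrix $G$ satisfies
\[
\|G\|\le L,\qquad \mu:=\max_{i\ne k}|G_{ik}|\le(C_0\la L)^{-360}.
\]
Then there are a tracial algebra $M$ and a linear map $X$ from $V$ to the self-adjoint part of $M$ such that
\begin{enumerate}
\item[i)] $\|X(h)\|_2=|h|$ for all $h\in V$;
\item[ii)] $\|X(b_i)\|_1\le3/\la$ for all $i$;
\item[iii)] if $h_1,\dots,h_n\in V$ have Gram matrix $\Sigma$ and $S=\sum_jX(h_j)^2$, then
\[
\tau(S^2)-\tau(S)^2\le3\la^2L^3\tr(\Sigma^2).
\]
\end{enumerate}
\end{theorem}

Throughout this section $H=G-\Id$. Thus $\|H\|\le L$, and all entries of $H$ have modulus at most $\mu$.

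\subsection{Thin diagrams}

A \emph{thread} of a graph is a path $x_0,\dots,x_9$ whose eight middle vertices have degree two in that graph. A graph is \emph{thin} if it is simple and each of its $2$-connected subgraphs has a thread. Every cycle in a thin graph therefore has at least ten vertices.

A \emph{diagram} is a thin graph drawn without crossings in a closed disc, up to isotopy, subject to the following conditions. The vertices on the boundary, called \emph{terminals}, have degree one and are numbered in cyclic order. The other vertices, called \emph{inner}, have degree at least three. An edge at a terminal is a \emph{leg}.

We use Menger's theorem in the following form, obtained by applying it to the midpoint of an edge.
\begin{enumerate}
\item[(M)] Let $T$ be a set of terminals in a subgraph of a diagram. Suppose that an edge of the subgraph lies on no path in it between two elements of $T$. Then this edge belongs to a connected subgraph $P$ with a vertex $w$ such that every other vertex of $P$ is outside $T$ and has all its edges of the given subgraph in $P$.
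\end{enumerate}

\begin{lemma}\label{count}
\leavevmode
\begin{enumerate}
\item[a)] A connected thin graph with $v$ vertices has at most $\frac98(v-1)$ edges.
\item[b)] Suppose that in a subgraph of a diagram all inner vertices have degree at least three, except possibly one of degree two. Then each of its edges lies on a path in it between two terminals.
\item[c)] A diagram with $n$ terminals has at most $4n/3$ inner vertices. There are at most $C^n$ such diagrams.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Both sides are additive over blocks, and the bound holds for a single edge. In a $2$-connected graph, delete the middle vertices of a thread. This removes eight vertices and nine edges and leaves a connected thin graph, so induction applies.

b) Otherwise (M) gives a connected thin graph with $v\ge2$ vertices and degree sum at least $1+2+3(v-2)=3(v-1)$. This contradicts a).

c) For $v$ inner vertices, a) gives $3v\le\frac94v+n$. By b) every component reaches the boundary. Adding the boundary circle thus produces a connected rooted planar map with $O(n)$ edges. The number of these is at most exponential in $n$ \cite{Tu}.
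\end{proof}

Place vectors $h_1,\dots,h_n\in V$ at the terminals of a diagram $D$, and label the inner vertices by elements of $\{1,\dots,N\}$. Give an edge the weight
\[
H_{ik},\qquad\langle b_i,h\rangle,\qquad\text{or}\qquad\langle h,h'\rangle,
\]
according as its ends carry two labels $i,k$, a label $i$ and a vector $h$, or two vectors $h,h'$. Give an inner vertex $x$ the weight $\la^{\deg x-2}$. Let $D(h_1,\dots,h_n)$ be the product of all weights, summed over all labelings.

Consider the free unital $*$-algebra generated by self-adjoint symbols $X(h)$ depending linearly on $h\in V$. Define $\tau(1)=1$ and
\begin{equation}\label{trace}
\tau\big(X(h_1)\cdots X(h_n)\big)=\sum_DD(h_1,\dots,h_n).
\end{equation}
The class of diagrams is invariant under rotations and reflections, so $\tau$ is tracial and Hermitian. The main task is to prove that it is positive.

\subsection{Factorization of diagrams}

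We now draw diagrams in a rectangle, with $k$ terminals on the left side and $l$ on the right. Such a diagram defines an operator $T_D:V^{\otimes k}\to V^{\otimes l}$. Positivity of $\tau$ means that $\mathcal T=\sum_DT_D$ is a positive semidefinite form on the algebraic direct sum $\bigoplus_{k\ge0}V^{\otimes k}$.

Let $K$ be a set of edges of $D$. A thread of $K$ is \emph{exposed} if all its vertices are inner and each of its two ends meets an edge outside $K$. We call $K$ \emph{anchored} if
\begin{enumerate}
\item[(A1)] every edge of $K$ lies on a path in $K$ between two right terminals;
\item[(A2)] $K$ has no exposed thread.
\end{enumerate}
Two observations will be used repeatedly. Suppose that $K$ satisfies (A1).
\begin{enumerate}
\item[(B1)] If a thread of a larger set has one edge in $K$, then it lies in $K$. Indeed, every inner vertex of $K$ has degree at least two in $K$.
\item[(B2)] Let $Y$ consist of the vertices of $K$ and all right terminals. Adding to $K$ a path between two points of $Y$ preserves (A1).
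\end{enumerate}
For (B2), cut the path at the points of $Y$. No single vertex meets all paths in $K$ from two given points of $Y$ to the right terminals, trivial paths included. By Menger's theorem, each piece therefore extends to a path between two right terminals.

By (B1), a union of anchored sets is anchored. Let $K(D)$ be the largest anchored set. We call $D$ \emph{collapsing} if $K(D)=\emptyset$.

A \emph{pendant} is a nonempty set of edges that contains no right terminal and has at most one vertex meeting an edge outside it. If there is such a vertex, it must have degree at least two in the pendant. A \emph{run} is a path of ten inner vertices together with one left leg at each, where the eight middle vertices have no further edges. We call $D$ \emph{left reduced} if it has no pendant and no run.

\begin{lemma}\label{char}
A diagram is left reduced if and only if every edge outside $K(D)$ is a left leg, no edge joins two left terminals, and no vertex has two left legs.
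\end{lemma}

\begin{proof}
Let $D$ be left reduced. An edge between left terminals, or two left legs at one vertex, would form a pendant. Suppose that an edge other than a left leg lies on no path between right terminals. Then the subgraph $P$ from (M) is a pendant, after we delete the edge at $w$ if $w$ has degree one in $P$. So the edges other than left legs satisfy (A1). They satisfy (A2) because there is no run.

Conversely, assume the three conditions. A run would give an exposed thread of $K(D)$. By Lemma~\ref{count}b), a pendant contains a path between two left terminals. No edge of a pendant lies on a path between right terminals, so this path consists of left legs. That is excluded.
\end{proof}

Let $Z$ be collapsing with $l$ right terminals, and let $D'$ be left reduced with $l$ left terminals. Join the corresponding legs to form $l$ \emph{seam edges}. A path between right terminals with fewer than ten inner vertices is anchored, so $Z$ contains no such path. Together with Lemma~\ref{char}, this shows that the seam edges are distinct and pairwise disjoint.

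A \emph{gluing} of $Z$ and $D'$ is obtained by contracting any subset of those seam edges whose ends are both inner. The absence of short paths in $Z$ also shows that a gluing is a simple graph. We have $\langle b_i,b_k\rangle=H_{ik}+\delta_{ik}$, and $\deg x-2$ is additive under contraction. Therefore
\begin{equation}\label{glue}
T_{D'}T_Z=\sum_{\text{gluings }D}T_D .
\end{equation}

\begin{lemma}\label{bij}
Every gluing is a diagram. Every diagram is a gluing for exactly one choice of $Z$, $D'$ and the contracted edges. In this representation $K(D)=K(D')$, and a vertex of this set meets an edge outside it in $D$ if and only if it does so in $D'$.
\end{lemma}

\begin{proof}
\emph{Step 1: cutting a diagram.} Let $K=K(D)$, and let $F$ be the face of $K$ in the rectangle that contains the left side. The union of $K$ and the right side is connected, so $F$ is a disc. An inner vertex $x$ of $K$ has at most one corner in $F$. Otherwise a closed curve in $F\cup\{x\}$ would enclose edges of $K$, contrary to (A1).

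We claim that all edges outside $K$ lie in $F$. Let $K^+$ consist of $K$ and the edges in the other faces. It contains no left leg. Suppose that (A1) fails for $K^+$, and take $P,w$ from (M). No edge of $P$ is in $K$. Hence the vertices of $P$ other than $w$ are inner vertices outside $K$, and all their edges in $D$ belong to $P$. They have degree at least three, which contradicts Lemma~\ref{count}a).

Next, every vertex of an exposed thread of $K^+$ meets an edge in $F$, so it is a vertex of $K$. The middle vertices have degree at least two in $K$, so the thread would be an exposed thread of $K$. Thus $K^+$ is anchored, and $K^+=K$ as claimed.

A \emph{contact} is a vertex of $K$, or a right terminal, that meets an edge outside $K$. The contacts are linearly ordered along the boundary of $F$. Let $D'$ be $K$ with one left leg attached at each contact. It is left reduced by Lemma~\ref{char}. Let $Z$ consist of the edges outside $K$, modified as follows. A contact with one such edge becomes a right terminal. A contact with two or more becomes an inner vertex and receives a new right leg. Both graphs are diagrams, and $D$ is their gluing with the new legs contracted.

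Suppose that $Z$ has a nonempty anchored set $K_1$. Omitting the new legs gives a nonempty set $K_1'$ of edges of $D$. By (B2), $K\cup K_1'$ satisfies (A1). By (B1), an exposed thread of $K\cup K_1'$ must lie in $K_1'$, with its middle vertices outside $K$. Each end meets at least two edges outside $K$, so it is inner in $Z$. The thread would then be exposed in $K_1$. Hence $K\cup K_1'$ is anchored, contrary to maximality. So $Z$ is collapsing.

\emph{Step 2: recovering the factors.} Let $D$ be a gluing of $Z$ and $D'$. Then $K=K(D')$ is anchored in $D$. Note that the definition of $K(D)$ does not require thinness. Suppose that $K(D)\ne K$. View $K(D)\setminus K$ in $Z$, add the right leg at every contracted vertex that it meets, and call the result $K_1$.

Cutting paths between right terminals at the contacts shows that $K_1$ satisfies (A1) in $Z$. Consider an exposed thread of $K_1$. Its middle vertices are not contracted, since they have no leg in $K_1$. The edges outside $K_1$ at its ends are not contracted either, since contracted legs at these ends were added to $K_1$. It is therefore an exposed thread of $K(D)$, which is impossible. So $K_1$ is anchored and nonempty, although $Z$ is collapsing.

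Hence $K(D)=K$. A seam edge was contracted exactly when its contact meets at least two edges outside $K$. Thus $D$ determines all the data.

\emph{Step 3: gluings are thin.} Let $J$ be a $2$-connected subgraph of a gluing $D$, and suppose that it has no thread. If $J$ has at most one vertex in $K$, it is a subgraph of $Z$, which is impossible. Otherwise, by $2$-connectivity, each edge of $J$ lies on a path in $J$ between two vertices of $K$. So $K\cup J$ satisfies (A1) by (B2). By (B1), an exposed thread of $K\cup J$ would be an exposed thread of $K$ or a thread of $J$. Hence $K\cup J$ is anchored, and $J\subset K$ by Step 2. This contradicts the thinness of $D'$.
\end{proof}

A diagram is \emph{reduced} if both it and its mirror image are left reduced.

\begin{prop}\label{factor}
Let $\Phi=\sum_{Z\text{ collapsing}}T_Z$ and $\cG=\sum_{D\text{ reduced}}T_D$. Then $\Phi$ maps $\bigoplus_kV^{\otimes k}$ into itself, and $\mathcal T=\Phi^*\cG\Phi$.
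\end{prop}

\begin{proof}
Lemma~\ref{bij} and \eqref{glue} give $\mathcal T=\mathcal T'\Phi$, where $\mathcal T'$ is the sum over left reduced diagrams. By the mirror image of Lemma~\ref{bij}, each diagram $D$ is uniquely a gluing of a right reduced diagram $D''$ with a reflected collapsing diagram. It suffices to show that $D$ is left reduced if and only if $D''$ is.

Let $K^\ell$ be the largest set that is anchored with respect to the left terminals. It is the same in $D$ and $D''$, and the same vertices of $K^\ell$ meet edges outside it. Pendants and runs are anchored on the left. For pendants, (A1) follows from Lemma~\ref{count}b), and in both cases there are too few vertices of degree two for a thread. So they lie in $K^\ell$. Consequently $D$ and $D''$ have the same pendants and runs.

All sums with given numbers of left and right terminals are finite, by these bijections and Lemma~\ref{count}c). Gluing $Z$ to its mirror image shows in particular that only finitely many collapsing diagrams have a given number of left terminals.
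\end{proof}

\subsection{Norms of reduced diagrams}

For a graph $\Gamma$ with two sets of vertices $\cL$ and $\cR$, define the operator $U_\Gamma:(\rz^N)^{\otimes\cL}\to(\rz^N)^{\otimes\cR}$ by
\[
U_\Gamma=\sum_i\Big(\prod_{\text{edges }xy}H_{i(x)i(y)}\Big)e_{i|\cR}\,e_{i|\cL}^* ,
\]
where $i$ runs over all labelings of the vertices. We say that $\Gamma$ is \emph{marked} if it is thin, every vertex of degree at most two is in $\cL\cup\cR$, and every component meets both $\cL$ and $\cR$.

An operation $\Gamma\to\Gamma'$ has \emph{cost} $a$ if $\|U_\Gamma\|\le a\|U_{\Gamma'}\|$. We use the following operations and their mirror images.
\begin{enumerate}
\item[(O1)] Delete an edge with both ends in $\cL$. The cost is $\mu$.
\item[(O2)] Delete an edge $xy$ with $x\in\cL$ and $y\notin\cL$, and add $y$ to $\cL$. The cost is $L$.
\item[(O3)] Delete a leaf in $\cL\setminus\cR$, and add its neighbor to $\cL$. The cost is $L$.
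\item[(O4)] Delete an isolated vertex in $\cL\cap\cR$. The cost is $1$.
\end{enumerate}
Operation (O1) splits off a diagonal operator with entries $H_{ik}$. Operation (O2) splits off $e_i\mapsto\sum_kH_{ik}e_i\otimes e_k$. Operation (O3) splits off $H$, or $e_i\otimes e_k\mapsto H_{ik}e_k$ if the neighbor is already in $\cL$. The last three maps have norm at most $\|H\|$.

We also need a combined operation.
\begin{enumerate}
\item[(O5)] \emph{Cut} a path $x_1x_2x_3x_4$ of vertices of degree two in a marked graph. The cost is $\mu L$.
\end{enumerate}
If two adjacent vertices of the path are both in $\cL$ or both in $\cR$, use (O1). Otherwise the marks alternate, say $x_1,x_3\in\cL\setminus\cR$ and $x_2,x_4\in\cR\setminus\cL$. Then apply (O2) to $x_1x_2$, (O1) to $x_2x_3$, and (O4) to $x_2$. In either case the path is disconnected, and each type of mark that occurred on it still occurs.

\begin{lemma}\label{marked}
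A marked graph with $e$ edges and cycle rank $\rho$ satisfies $\|U_\Gamma\|\le L^e\mu^\rho$.
\end{lemma}

\begin{proof}
We pass to a smaller marked graph and use induction. Isolated vertices are removed by (O4), and leaves with a single mark by (O3). Suppose that a leaf has both marks. By Lemma~\ref{count}a) its component contains another vertex of degree at most two, which lies in $\cR$, say. Apply (O1) or (O2) to the edge at the leaf, so that its neighbor is in $\cL$, and then apply (O4). These steps preserve $\rho$ and cost at most $L$ for each deleted edge.

If all degrees are at least two, take an end block. It is $2$-connected and contains at most one cut vertex. So four consecutive middle vertices of one of its threads have degree two in $\Gamma$. Cut there by (O5). The component remains connected, the graph remains marked, and $\rho$ drops by one.
\end{proof}

\begin{prop}\label{decay}
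A connected reduced diagram $D$ with $v\ge1$ inner vertices has between $1$ and $v$ terminals on each side, and
\[
\|T_D\|\le\big(\la^3L^3\mu^{1/120}\big)^v .
\]
\end{prop}

\begin{proof}
Let $\Gamma$ be the graph on the inner vertices, with $e$ edges and cycle rank $\rho$. Let $\cL$ and $\cR$ be the sets of vertices with a left and a right leg. Neither side has a pendant, so both sets are nonempty and each vertex has at most one leg on each side. Thus $\Gamma$ is marked, $v\ge2$, and every leaf of $\Gamma$ has both marks.

The map $h\mapsto(\langle b_i,h\rangle)_i$ has norm at most $\sqrt L$, and the total exponent of $\la$ is at most $2e$. Hence
\[
\|T_D\|\le\la^{2e}L^v\|U_\Gamma\| .
\]
Since $e\le9v/8$, it suffices to prove that $\|U_\Gamma\|\le L^e\mu^{v/120}$.

The two legs at a leaf of $\Gamma$ form an arc across the rectangle. Of three such arcs, the middle one would separate the other two leaves in $\Gamma$. So $\Gamma$ has at most two leaves. Because $\sum_x(\deg_\Gamma x-2)=2\rho-2$, at most $2\rho+2$ vertices have degree different from two, and their degrees sum to at most $6\rho+2$. The vertices of degree two can therefore be partitioned into at most $3\rho+1$ paths. Divide these paths into segments of $24$ vertices, leaving at most $23$ vertices in each path. If there are $q$ segments, then
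\begin{equation}\label{vbound}
v\le24q+71\rho+25\le120\max(q,\rho,1).
\end{equation}

Since there is no run on either side, the first ten vertices of a segment meet both $\cL$ and $\cR$, and so do the last ten. Cut every segment at its four central vertices. The result is a marked graph, so Lemma~\ref{marked} gives $\|U_\Gamma\|\le L^e\mu^q$. Applied directly, the lemma gives $\|U_\Gamma\|\le L^e\mu^\rho$.

If $\rho=0$, then $\Gamma$ is a path whose ends have both marks. Deleting its first edge by (O1) leaves a marked graph, so $\|U_\Gamma\|\le L^e\mu$. Now use \eqref{vbound}.
\end{proof}

\subsection{Proof of Theorem~\ref{real}}

\emph{Positivity.} Let $B_{lk}:V^{\otimes k}\to V^{\otimes l}$ be the sum of $T_D$ over the connected reduced diagrams with $k$ left terminals, $l$ right terminals and at least one inner vertex. By Proposition~\ref{decay} and Lemma~\ref{count}c), if $C_0$ is large then
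\begin{equation}\label{small}
\sum_{k,l\ge1}2^{k+l}\|B_{lk}\|\le\sum_{v\ge1}\big(C\la^3L^3\mu^{1/120}\big)^v\le\frac12 .
\end{equation}
A diagram is reduced exactly when all its components are. Each component then meets both sides, so the components are stacked from top to bottom. Put $\cG_k=\Id^{\otimes k}\otimes\cG$, and let $\Omega$ be the projection onto degree zero. Separating the top component gives
\begin{equation}\label{rec}
\cG=\Omega+\cG_1+\sum_{k,l\ge1}B_{lk}\otimes\cG .
\end{equation}

We show by induction that $\cG\ge\frac12\cG_1\ge0$ on tensors of degree at most $n$. This is clear for $n=0$. Assume it for $n-1$. Then $0\le\cG_k\le2^{k-1}\cG_1$ in degree at most $n$, for all $k\ge1$. Moreover, $\cG$ is a semi-inner product in degree at most $n-1$. For $\xi$ of degree at most $n$, the Cauchy--Schwarz inequality gives
\[
|\langle\xi,(B_{lk}\otimes\cG)\xi\rangle|
\le\|B_{lk}\|\langle\xi,\cG_l\xi\rangle^{1/2}\langle\xi,\cG_k\xi\rangle^{1/2}
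\le2^{k+l}\|B_{lk}\|\langle\xi,\cG_1\xi\rangle .
\]
Now \eqref{small} and \eqref{rec} complete the induction. By Proposition~\ref{factor}, $\tau$ is positive.

\emph{The algebra.} Fix $h\in V$ and write $X=X(h)$. By Lemma~\ref{count}c) there is $R<\infty$, depending on $h,N,\la$, with $\tau(X^{2n})\le R^{2n}$ for all $n$. For a polynomial $f$, traciality gives
\[
\tau(f^*X^{2n}f)\le R^{2n}\tau((ff^*)^2)^{1/2}.
\]
Iterating the Cauchy--Schwarz inequality for $\tau(f^*\cdot f)$ then yields $\tau(f^*X^2f)\le R^2\tau(f^*f)$. So the $X(h)$ are bounded in the GNS representation. They generate a tracial algebra $M$ whose trace extends $\tau$.

\emph{The moments.} By Lemma~\ref{count}c), diagrams with at most four terminals are forests. With two terminals there is only the single edge, which proves i). Let $X_i=X(b_i)$. Then
\[
\tau(X_i^3)=\la\sum_kG_{ik}^3,\qquad
\tau(X_i^4)=2+\la^2\sum_kG_{ik}^4+2\la^2\sum_{k,l}G_{ik}^2H_{kl}G_{il}^2 .
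\]
Since $\sum_kG_{ik}^2\le L$, we obtain
\[
\|X_i^2-\la X_i\|_2^2\le2+5\la^2L^2\mu\le3 .
\]
Hence $\la\|X_i\|_1\le\|X_i^2\|_1+\sqrt3\le3$, which is ii).

For iii), put $c_{ik}=\sum_j\langle b_i,h_j\rangle\langle b_k,h_j\rangle$, so that $\sum_{i,k}c_{ik}^2\le L^2\tr(\Sigma^2)$. The five diagrams with four terminals give
\[
\tau(S^2)=(\tr\Sigma)^2+\tr(\Sigma^2)+\la^2\sum_{i,k}c_{ii}G_{ik}c_{kk}+\la^2\sum_{i,k}H_{ik}c_{ik}^2 .
\]
Here $\tr\Sigma=\tau(S)$, and each of the last three terms is at most $\la^2L^3\tr(\Sigma^2)$. \qed

\section{Compressible vectors in subspaces}\label{sec:sub}

\begin{defi}\label{comp}
For $x\in M^N$ put $S(x)=\frac12\sum_j(x_j^*x_j+x_jx_j^*)$. We call $x$ $\eps$-compressible if
\[
\tau(S(x))=1,\qquad\tau(S(x)^2)\le\tfrac98,\qquad\|x\|_1\le\eps\sqrt N .
\]
\end{defi}

Since $\tau(S(x))=\|x\|_2^2$, the last condition says that $x$ is $\eps^2N$-sparse in the sense of Junge and Lee, for the Banach space $\ell_1^N(L_1(M))$. The middle condition prevents $x$ from concentrating on one small projection. By Theorem~\ref{real}iii), a sum of squares $S$ satisfies $\tau(S^2)\le\frac98\tau(S)^2$ as soon as
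\begin{equation}\label{flat}
24\la^2L^3\|\Sigma\|\le\tr\Sigma .
\end{equation}

\subsection{Random subspaces}

\begin{theorem}\label{rsub}
Let $E$ be the complexification of a uniformly random $d$-dimensional subspace of $\rz^N$. With probability at least $1-1/N$ there is a tracial algebra $M$ such that $E\otimes M$ contains an $\eps$-compressible vector, where $\eps=CNd^{-1-1/800}$.
\end{theorem}

\begin{proof}
A scalar unit vector is $1$-compressible, so we may assume that $\eps<1$. With $C$ large, this means that $d$ is large and $N\le d^2$. Let $P$ be the projection onto the real subspace. For a fixed unit vector $a$, the standard concentration estimate for random projections gives
\[
\Big|\frac Nd|Pa|^2-1\Big|\le C'\sqrt{\frac{\ln N}d}
\]
with probability at least $1-N^{-3}$, where $C'$ is a numerical constant. Apply this to the $N^2$ vectors $e_i$ and $(e_i\pm e_k)/\sqrt2$, $i<k$. Then the unit vectors $b_i=Pe_i/|Pe_i|$ satisfy $\|G\|\le L:=2N/d$ and $\mu=O(\sqrt{\ln d/d})$.

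Take $\la=d^{1/800}/L\ge1$. Since $(\la L)^{-360}=d^{-0.45}$, Theorem~\ref{real} applies. Put $x_i=X(Pe_i)/\sqrt d$. Then $x\in E\otimes M$ and $\|x\|_2=1$, and \eqref{flat} holds with $\Sigma=P$. Finally,
\[
\|x\|_1\le\frac3{\la\sqrt d}\sum_i|Pe_i|\le\frac3\la\sqrt N . \qedhere
\]
\end{proof}

\subsection{Arbitrary subspaces}

The projection onto a general subspace need not have small off-diagonal entries. We remove the large entries by a change of variables that approximately preserves sparsity.

\begin{theorem}\label{asub}
For all $\theta,\eps\in(0,1)$ there is $N_0$ with the following property. If $N\ge N_0$ and $E\subset\cz^N$ has dimension at least $\theta N$, then $E\otimes M$ contains an $\eps$-compressible vector for some tracial algebra $M$.
\end{theorem}

\begin{proof}
Suppose that there is a sequence of counterexamples with $N\to\infty$. We suppress its index and take all limits along a free ultrafilter. View $E$ as a real subspace of $V=\rz^{2N}$, with orthogonal projection $P$. Put $\eta=\theta\eps^2/100$.

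\emph{A conditional expectation.} Let $\mathcal M$ be the tracial ultraproduct of the algebras $M_{2N}(\cz)$. Consider the sequences of matrices whose rows and columns have uniformly bounded $\ell_1$ norms. They define a unital $*$-subalgebra $\mathcal A\subset\mathcal M$. Let $\mathcal E$ be the trace-preserving conditional expectation onto its weak closure, and put $Q=\mathcal E(P+\eta)$.

Then $\eta\le Q\le1+\eta$, and $Q$ is fixed by entrywise conjugation. We represent it by real symmetric matrices with the same bounds. The matrices
\[
G^0=Q^{-1/2}(P+\eta)Q^{-1/2}
\]
satisfy $0\le G^0\le2/\eta$ and $\mathcal E(G^0)=1$.

Choose a sequence $W$ of real matrices in $\mathcal A$ within distance $\eta$ of $Q^{1/2}$ in $L_2(\mathcal M)$. Let $t\ge1$ bound the $\ell_1$ norms of their rows and columns. Set
\[
\la=t/\sqrt\eta,\qquad L=4/\eta,\qquad\mu_0=(C_0\la L)^{-360}.
\]
These numbers do not depend on $N$.

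\emph{An incoherent family.} Take a maximal collection of disjoint sets $\{i,k\}$, where $i=k$ is allowed, with $|G^0_{ik}-\delta_{ik}|>\mu_0/2$. Let $I$ be the set of uncovered indices. The signs of the chosen entries form a symmetric signed partial permutation matrix $Y$, and
\[
\tr\big(Y(G^0-\Id)\big)\ge\mu_0|I^c|/2 .
\]
Since $Y\in\mathcal A$ and $\mathcal E(G^0)=1$, we get $|I^c|=o(N)$.

Choose $b_1^0,\dots,b_{2N}^0\in V$ with Gram matrix $G^0$. By maximality, $\frac12\le|b_i^0|^2\le\frac32$ for $i\in I$. The unit vectors $b_i=b_i^0/|b_i^0|$, $i\in I$, have a Gram matrix of norm at most $L$, with off-diagonal entries of modulus at most $\mu_0$. Let $X:V\to M$ be given by Theorem~\ref{real} for this family.

\emph{The vector.} For $1\le j\le2N$ define
\[
a_j=\sum_i(Q^{1/2})_{ji}b_i^0,\qquad h_j=\sum_lP_{jl}a_l,\qquad h_j'=\sum_{i\in I}W_{ji}b_i^0 .
\]
The $a_j$ have Gram matrix $P+\eta$, and the $h_j$ have Gram matrix $\Sigma=(1+\eta)P$. We compare these families in root mean square over $j$. The distance from $h_j$ to $a_j$ is at most $\sqrt\eta$. Replacing $Q^{1/2}$ by $W$ changes $a_j$ by at most $\eta\sqrt{2/\eta}+o(1)$. Omitting the indices in $I^c$ causes a further change of $o(1)$, because $\|W\|\le t$.

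By Theorem~\ref{real}ii), $\|X(h_j')\|_1\le3\sqrt{3/2}\,t/\la\le4\sqrt\eta$. Since $\|X(h)\|_1\le|h|$ for all $h$, we conclude that eventually along the ultrafilter
\[
\frac1{2N}\sum_j\|X(h_j)\|_1\le7\sqrt\eta .
\]
Put $x_j=(X(h_j)+\mathrm iX(h_{N+j}))/\sqrt{\tr\Sigma}$ for $j\le N$. Then $x\in E\otimes M$ and $\|x\|_2=1$. Since $\tr\Sigma\ge2\theta N$ and $\|\Sigma\|\le2$, condition \eqref{flat} holds for large $N$. Moreover,
\[
\|x\|_1\le\frac{14N\sqrt\eta}{\sqrt{2\theta N}}\le\eps\sqrt N .
\]
So $x$ is $\eps$-compressible, a contradiction.
\end{proof}

\section{RIP and Khintchine inequalities with operator coefficients}\label{sec:rip}

\subsection{Khintchine inequalities}

\begin{lemma}\label{rc}
An $\eps$-compressible vector satisfies $\|x\|_{R_p+C_p}\ge1/4$ for $1\le p<2$.
\end{lemma}

\begin{proof}
Since $\tau$ is a state, it suffices to take $p=1$. Let $S=S(x)$ and $q=1_{[0,2]}(S)$. For $t>2$ we have $t\le2(t-1)^2$, so $\tau(S(1-q))\le1/4$. The elements $z_j=qx_jq$ satisfy $\sum_jz_j^*z_j\le4$ and $\sum_jz_jz_j^*\le4$. By the duality between row and column norms,
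\[
2\|x\|_{R_1+C_1}\ge\sum_j\tau(z_j^*x_j)=\|z\|_2^2\ge1-2\tau(S(1-q))\ge\tfrac12 . \qedhere
\]
\end{proof}

We also use that a scalar matrix acts on $R_p+C_p$ with norm at most its operator norm.

\begin{proof}[Proof of Theorem~\ref{main}i)]
Suppose that \eqref{kh} holds along a sequence with $d\to\infty$ and $N/d$ bounded. The case $M=\cz$ shows that $u:\ell_2^d\to\ell_p^N$ is an injective contraction. Maurey's factorization theorem \cite{Ma} gives a positive probability vector $\pi$ with
\[
\sum_i\pi_i^{1-2/p}|(uh)_i|^2\le C_p^2|h|^2\qquad(h\in\cz^d),
\]
where $C_p$ depends only on $p$. Replace the $i$th row of $u$ by $n_i=\lceil N\pi_i\rceil$ copies, each multiplied by $n_i^{-1/p}$. The resulting matrix $u'$ has at most $2N$ rows and still satisfies \eqref{kh}. Also $\|u'\|\le C_pN^{1/2-1/p}$.

Fix $\eps\in(0,1)$. For large $d$, Theorem~\ref{asub} applied to the range of $u'$ gives an $\eps$-compressible vector $x=u'y$. By H\"older's inequality,
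\[
\|x\|_p\le\|x\|_1^{2/p-1}\|x\|_2^{2-2/p}\le\eps^{2/p-1}(2N)^{1/p-1/2}.
\]
Therefore
\[
\tfrac14\le\|x\|_{R_p+C_p}\le\|u'\|\,\|y\|_{R_p+C_p}\le\kappa\|u'\|\,\|x\|_p\le2C_p\kappa\,\eps^{2/p-1}.
\]
This is false for small $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{random}i)]
We may assume that $N\ge d$. Let $g$ be the standard Gaussian matrix. With probability tending to one, $\|g\|\le3\sqrt N$, $\|ge_1\|_1\ge N/2$, and the range of $g$ satisfies the conclusion of Theorem~\ref{rsub}. If $u=tg$ satisfies \eqref{kh}, then testing on $e_1$ gives $|t|\le2/N$, so $\|u\|\le6/\sqrt N$. For the $\eps$-compressible vector $x=uy$ we get $\frac14\le\kappa\|u\|\|x\|_1\le6\kappa\eps$. Insert $\eps=CNd^{-1-1/800}$.
\end{proof}

\subsection{Restricted isometries}

\begin{lemma}\label{approx}
If $\eps\le1$, then every $\eps$-compressible $x\in M^N$ is within $\|\cdot\|_2$-distance $4\eps^{1/8}$ of a $2\sqrt\eps N$-sparse vector.
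\end{lemma}

\begin{proof}
Let $q_j$ and $p_j$ be the spectral projections of $|x_j|$ and $|x_j^*|$ for the interval $(N^{-1/2},\infty)$. Put $z_j=x_jq_j=p_jx_j$. Then $\|x-z\|_2^2\le\eps$ and $\sum_j\tau(p_j+q_j)\le2\eps N$. Let $q$ be the spectral projection of $\sum_j(p_j+q_j)$ for $[0,\sqrt\eps N]$, so that $\tau(1-q)\le2\sqrt\eps$. Define
\[
p_j'=1_{[1/2,1]}(qp_jq),\qquad q_j'=1_{[1/2,1]}(qq_jq),\qquad y_j=p_j'z_jq_j' .
\]
Since $p_j'\le2qp_jq$ and $q_j'\le2qq_jq$, the vector $y$ is $2\sqrt\eps N$-sparse.

We have $p_jp_j'p_j=f(p_jqp_j)$, where $f(t)=t1_{[1/2,1]}(t)$. Since $1-f(t)\le2(1-t)$ on $[0,1]$, it follows that $p_j(1-p_j')p_j\le2p_j(1-q)p_j$. The same holds for $q_j$. As $S(z)\le S(x)$, we obtain
\[
\|z-y\|_2^2\le4\tau\big(S(x)(1-q)\big)\le4\sqrt{\tfrac98\cdot2\sqrt\eps}=6\eps^{1/4}.
\]
Finally, $\sqrt\eps+\sqrt6\,\eps^{1/8}\le4\eps^{1/8}$.
\end{proof}

\begin{prop}\label{ripbound}
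Let $A\in\cz^{m\times N}$ have the operator RIP of order $s$ with constant $\delta$. If $Ax=0$ for an $\eps$-compressible vector $x$, then $s\le256(1-\delta)^{-1}\eps^{1/4}N$.
\end{prop}

\begin{proof}
The claim is immediate unless $4\eps^{1/8}\le\frac12$ and $s\ge2\sqrt\eps N$. Splitting a scalar vector into $\lceil N/s\rceil$ sparse pieces shows that $\|A\|^2\le4N/s$. The vector $y$ from Lemma~\ref{approx} is $s$-sparse, and $\|y\|_2\ge\frac12$. Hence
\[
\frac{1-\delta}4\le\|Ay\|_2^2=\|A(y-x)\|_2^2\le\frac{64N\eps^{1/4}}s . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{main}ii) and \ref{random}ii)]
The operator RIP forces $s\le m$, and it passes to every submatrix formed by at least $m$ columns. For Theorem~\ref{main}ii), keep $N'=\lceil(1+\gamma)m\rceil$ columns. The kernel has dimension at least $\frac\gamma{1+\gamma}N'$, so Theorem~\ref{asub} and Proposition~\ref{ripbound} give $s=o(m)$.

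For Theorem~\ref{random}ii), keep $2m$ columns. The kernel is a uniformly random subspace of dimension $m$. Theorem~\ref{rsub} gives $\eps\le Cm^{-1/800}$, and Proposition~\ref{ripbound} applies again.
\end{proof}

\subsection{Schatten classes}\label{sec:schatten}

We do not know whether the algebras of Theorem~\ref{real} embed, preserving the trace, into an ultraproduct of matrix algebras. Suppose that they do. Expand a compressible vector $x\in E\otimes M$ in a basis of $E$ and lift its coefficients to matrices. The three quantities in Definition~\ref{comp} converge along the lifts, and the vectors constructed above satisfy the middle condition with room to spare. Theorems~\ref{main} and \ref{random} would then hold with matrix coefficients, and Pisier's question about proportional dimension would have a negative answer in its original form.

Equivalently, if $R_d+C_d$ embeds completely isomorphically into $\ell_1^{Cd}$ with uniformly bounded distortion, then some of the explicit traces \eqref{trace} are counterexamples to Connes' embedding problem. A positive answer to Pisier's question would therefore contain a new proof of the negative solution of that problem, first obtained in \cite{MIP}.

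\end{document}
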